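# When Labeling Hurts: The Convergence of Labeled RTDP with Non-Monotonic Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled RTDP (LRTDP) adds to RTDP a labeling procedure meant to speed up convergence without harming anytime behavior. Its known bound on the number of trials assumes a monotonic heuristic, although it is also run with heuristics that are only admissible. We ask whether labeling can then make RTDP worse, and by how much. We give problems with $n$ states, costs $O(n)$, and a heuristic that is exact in all states but one, on which RTDP converges in at most 20 expected trials. With probability above one half, LRTDP (visiting successors in their listed order) runs for $2^{\Omega(n)}$ trials, during which its policy costs at least three times the optimum. We then determine the worst case of LRTDP over non-negative admissible heuristics up to a constant power. It is $\binom{n+m}{n}$ trials, where $m$ is the standard bound on the number of sweeps of value iteration. This second result holds for every order of the updates within the labeling procedure. A small change to the algorithm restores the original bound.

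## Introduction

RTDP solves stochastic shortest-path problems by simulating the greedy policy and updating the states that it meets (Barto, Bradtke, & Singh 1995). Bonet and Geffner (2003) added a procedure, CHECKSOLVED, that either labels a state as solved or updates the states it has inspected. They showed that the resulting algorithm, LRTDP, needs at most about
$$\epsilon^{-1}\sum_s \big(V^*(s)-h(s)\big) \tag{1}$$
trials when the heuristic $h$ is admissible and *monotonic*. LRTDP remains one of the leading optimal algorithms for these problems (Schmalz & Trevizan 2024), and has been described as "generally considered a strict improvement over RTDP" (Sharon & Zhang 2026).

RTDP itself needs only admissibility, and LRTDP is used under this weaker assumption as well. For example, Schmalz and Trevizan run it with LM-cut (Helmert & Domshlak 2009), which is not monotonic in general. The extra updates look harmless, since they preserve admissibility and use the exact model. *Can they hurt?*

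We show that they can. A non-monotonic heuristic has errors that move from a state to its predecessors. In the absence of self-loops, an RTDP trial moves these errors without increasing their expected total. A failed call to CHECKSOLVED can instead *copy* an error to several predecessors. On a suitable problem, one wrong heuristic value starts a branching process that keeps LRTDP busy for exponentially many trials, although (1) is polynomial and RTDP converges at once. We also prove an upper bound for all non-negative admissible heuristics, and a lower bound that matches it up to a constant power. We know of no earlier bound of either kind for LRTDP without monotonicity.

The closest earlier results concern deterministic problems. Martelli (1977) showed that A* can take exponential time with a non-monotonic heuristic, but this requires exponentially large costs (Zhang et al. 2009; Felner et al. 2011). Asynchronous Bellman–Ford can send exponentially many messages under an adversarial schedule (Lynch 1996; see also Tsitsiklis & Stamoulis 1995), and we borrow from those examples the idea of a path with shortcuts. In our first construction, however, all numbers are polynomial, and the schedule is the one that LRTDP generates by its own greedy choices and random simulations.

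After fixing notation, we compare RTDP and LRTDP, determine the worst case of LRTDP, and show how to avoid it.

## Preliminaries

### Models

A model has $n$ non-goal states, an initial state $s_0$, absorbing goal states, transition probabilities $P_a(s'|s)$, and costs $c(a,s)$, normalized so that $c(a,s)\ge1$. The goal is reachable from every state. Value functions are zero on goals. We write
$$Q_V(s,a)=c(a,s)+\sum_{s'}P_a(s'|s)V(s'),\qquad TV(s)=\min_a Q_V(s,a).$$
The optimal value function $V^*$ is the unique solution of $V=TV$ (Bertsekas & Tsitsiklis 1991).

An *update* of $s$ sets $V(s):=TV(s)$, and the *residual* of $s$ is $|V(s)-TV(s)|$. A *greedy* action attains the minimum in $TV(s)$, with ties broken by a static order. We call $V$ *admissible* if $0\le V\le V^*$, and *monotonic* if $V\le TV$. Updates preserve both properties. We say that $V$ has *converged* if every state in the *greedy envelope*, the set reachable from $s_0$ by greedy actions, has residual at most $\epsilon$.

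### RTDP and Labeled RTDP

Both algorithms start from $V=h$. An RTDP trial starts at $s_0$. Until it reaches a goal, it selects the greedy action, updates the current state, and samples a successor.

We use LRTDP exactly as in Algorithms 3 and 4 of Bonet and Geffner (2003). Initially only the goals are solved. A trial stops at a solved state. CHECKSOLVED is then called on the unsolved states of the trial, last to first, until a call fails. LRTDP ends when $s_0$ is solved, so every trial but the last contains a failed call.

CHECKSOLVED$(s)$ is a stack-based depth-first search from $s$ along greedy actions. It skips solved states, visits each state at most once, and does not go below a state whose residual exceeds $\epsilon$. If it meets no such state, it labels all the visited states as solved. Otherwise it *fails*, and updates all the visited states in the reverse order of their visits.

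Unless we say otherwise, successors are pushed in the order in which the model lists them. Thus, if $s_0$ has residual zero and all its unsolved greedy successors have residual above $\epsilon$, the call updates these successors in the listed order, and then $s_0$.

### Errors and Gaps

The *error* of a state is $e(s)=V^*(s)-V(s)\ge0$, and the *gap* of an action is $g(s,a)=Q_{V^*}(s,a)-V^*(s)\ge0$. The *score* of an action is
$$V^*(s)-Q_V(s,a)=\sum_{s'}P_a(s'|s)\,e(s')-g(s,a).$$
Greedy actions maximize the score, and an update replaces $e(s)$ by the largest score.

We can specify a model by giving its transitions, its values $V^*$, and its gaps, with a zero gap in every state. The costs are then
$$c(a,s)=V^*(s)+g(s,a)-\sum_{s'}P_a(s'|s)V^*(s'). \tag{2}$$
If these are at least 1, the given $V^*$ solves the Bellman equation of a valid model and is therefore its optimal value function.

## Convergence and Anytime Behavior

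We first observe that RTDP does not multiply errors. The argument adapts the one used by Efroni et al. (2019) for finite horizons and monotone sequences of values.

**Theorem 1** *In a model without self-loops on non-goal states, and for any admissible $h$, the expected sum of the gaps of all the actions that RTDP ever takes is at most $\sum_s(V^*(s)-h(s))$.*

*Proof.* Let $Y\ge0$ be the total error of all states other than the current one. Suppose that a trial takes action $a$ in $s$ and moves to $s'\neq s$. Then $Y$ gains the updated error of $s$, which is $\mathbb E[e(s')]-g(s,a)$, and loses $e(s')$. So $Y$ falls by $g(s,a)$ in expectation. Restarting from $s_0$ does not increase $Y$. Summing over the steps gives the claim. ∎

Labeling destroys this property, and it destroys fast convergence as well.

**Theorem 2** *For every $k\ge1$ there is a model with $n=3k+2$ non-goal states, no self-loops, costs in $[1,101n]$ and non-zero probabilities at least $1/(400n)$, and an admissible heuristic $h$ that equals $V^*$ in all states but one, such that for every $0<\epsilon<1$:*

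*a) RTDP converges from $h$ in at most 20 expected trials, and from every admissible heuristic in $O(n^4/\epsilon)$ expected trials.*

*b) LRTDP ends in $O(n^2/\epsilon)$ trials from every monotonic admissible heuristic, including the zero heuristic.*

*c) With probability above $1/2$, LRTDP started from $h$, with successors pushed in the listed order, is still running after $\lceil 1.77^k/2\rceil$ trials, and after each of these trials its greedy policy costs at least $3V^*(s_0)$.*

For $n=200$ and $\epsilon=10^{-3}$, the number of trials in (c) exceeds $10^{16}$. With the zero heuristic, LRTDP needs fewer than $4\cdot10^9$. Part (a) shows that the speed of RTDP is not an accident of the heuristic.

### The Model

Let $N=3k+1$, $D=100N$ and $p=1/(4D)$. The states are $s_0$, a goal, and *cells* $1,\dots,N$.

Each cell $i<N$ *feeds* $i+1$, and if $i\equiv1\pmod 3$ it also feeds $i+3$. The cells fed by $i$ are its *targets*. The cells $i\equiv2\pmod3$ are called *stores*. The actions are as follows.

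| State | Action | Outcome | Gap |
|---|---|---|---|
| cell $x$ | *return* | $s_0$ | $0$ |
| cell $x$ | *read $i$*, for each $i$ that feeds $x$ | $i$ | $0$ |
| $s_0$ | *stop* | goal | $0$ |
| $s_0$ | *fire $i$*, for each cell $i$ | each target of $i$ with probability $p$; $i$ with probability $1/20$; otherwise the goal | $5N-i$ |

Successors are listed in the order shown, so the targets come before $i$.

Set $V^*(s_0)=2N$ and $V^*(i)=D+i-1$. By (2), *stop* costs $2N$, *return* costs between $98N$ and $99N$, and *read* costs 1 or 3. The action *fire $i$* costs
$$2N-i-\frac{i-1}{20}-p\sum_{x\text{ target of }i}V^*(x),$$
which lies between $0.95N-1>1$ and $2N$. The model is therefore valid.

Let $h(1)=0$, and let $h=V^*$ elsewhere. The only initial error is $e(1)=D$.

### Proof of Theorem 2

Part (b) follows from (1). For the other parts, divide each trial into *rounds*, each beginning with an update of $s_0$.

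**The invariant.** Call a cell *marked* if its error is $D$, and call the largest marked cell $t$ the *top*. We claim that, in both algorithms started from $h$, the following hold at the start of every round.

- I1. Every unmarked cell $i$ has $e(i)<i+1$.
- I2. Every marked cell other than $t$ is a store, and is at most $t-2$.

They hold initially. Assume them at the start of a round. The score of *fire $i$* is
$$i+\frac{e(i)-D}{20}+p\sum_{x\text{ target of }i}e(x).$$
The last term lies in $[0,1/2]$. So the score lies in $[i,i+1/2]$ if $i$ is marked, and by I1 it is negative otherwise.

If no cell is marked, *stop* is greedy and $e(s_0)$ becomes 0. Then $V$ has converged, and LRTDP labels $s_0$ at the end of the trial.

Otherwise *fire $t$* is the unique greedy action, and $e(s_0)$ becomes a number in $[t,t+1/2]$. Two facts then hold.

- *The top.* A feeder of $t$ is either $t-1$, or $t-3$ when $t\equiv1\pmod 3$. In the latter case it is not a store. By I2 the feeders are unmarked, so by I1 their errors are below $t\le e(s_0)$. Hence *return* is the unique greedy action at $t$. Updating $t$ unmarks it and gives it the error $e(s_0)<t+1$.
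- *The targets.* A target $x$ of $t$ is unmarked, since $x>t$. If $x$ has a second feeder, that feeder is not a store and is therefore unmarked. Hence *read $t$* is the unique greedy action at $x$. Updating $x$ while $t$ is still marked marks $x$.

The residuals of $t$ and of its targets all exceed $D-N-1>\epsilon$. The round now has one of three outcomes.

1. The trial moves to $t$, unmarks it, and returns to $s_0$. The mark is *destroyed*.
2. The trial moves to a target, marks it, moves to $t$, unmarks it, and returns to $s_0$. The mark is *moved*.
3. The trial moves to the goal. In RTDP nothing else happens. In LRTDP the first call is CHECKSOLVED$(s_0)$. The residual of $s_0$ is zero, so the search visits $t$ and its targets and stops there. The call fails, and it updates the targets, then $t$, then $s_0$. The mark is *copied* to every target and removed from $t$. No other call is made, and no state is labeled.

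Every outcome preserves I1. For I2, the older marks that remain, if $t$ is unmarked, are on stores that are at most $t-2$, and distinct stores differ by at least 3. If two targets become marked, they are the store $t+1$ and the new top $t+3$. So I2 is preserved too.

**RTDP from $h$.** There is never more than one mark, and each round destroys it with probability $1/20$. The trial in which this happens returns to $s_0$, selects *stop*, and ends with $V$ converged. The expected number of trials is thus at most 20.

**LRTDP from $h$.** Identify each mark with the path of feeding arcs along which it descends from cell 1. A path occurs at most once, and each mark is removed in the one round in which it is the top. Outcome 3 has probability at least $1-1/20-2p\ge q:=0.94$.

Assign to each path, in advance, an independent uniform variable in $[0,1]$ that decides the outcome of its round. Call the path *lucky* if this variable is at most $q$, and arrange that lucky paths have outcome 3.

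Let $Z_j$ count the paths from cell 1 to cell $3j+1$ all of whose proper prefixes are lucky. LRTDP cannot stop while a mark remains, so all these paths occur as marks. Cell $3j+1$ is joined to $3j+4$ by one route with one arc and one route with three arcs. Hence $Z_j$ is a Galton–Watson process, with offspring $0,1,2$ with probabilities $1-q$, $q-q^3$, $q^3$. The offspring mean and variance are
$$\mu=q+q^3>1.77,\qquad \sigma^2=q+3q^3-\mu^2<0.3 .$$
The standard moment formulas (Harris 1963) give $\mathbb E Z_k=\mu^k$ and
$$\operatorname{Var}Z_k=\sigma^2\mu^{k-1}\frac{\mu^k-1}{\mu-1}<0.22\,\mu^{2k}.$$
By Cantelli's inequality,
$$\Pr[Z_k\le\mu^k/2]\le \frac{0.22}{0.22+0.25}<\frac12 .$$

The $Z_k$ marks on cell $N$ are created at the ends of distinct trials. Until the last of them is removed, some cell is marked, so the greedy action at $s_0$ is a *fire* action. Its gap is at least $4N=2V^*(s_0)$. This proves (c).

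**RTDP from any admissible heuristic.** Let $\lambda(i)=2-i/N$, and let $\Phi=\sum_i\lambda(i)e(i)$, summed over the cells. Initially $\Phi\le202N^2$.

Consider a round just after the update of $s_0$. Let $a$ be the greedy action at $s_0$, and let $M=\sum_xP_a(x|s_0)e(x)$. Then $e(s_0)\le M$.

With probability at least $9/10$ the trial goes to the goal. Otherwise it visits cells $z_1>\dots>z_l$ and returns to $s_0$. It follows the policy that was greedy just after the update of $s_0$, because updating a cell does not affect the scores at smaller cells. Each $z_j$ receives the error of $z_{j+1}$, and $z_l$ receives $e(s_0)$. Since $1\le\lambda\le2$ and $\lambda(z_j)-\lambda(z_{j-1})\ge1/N$, the change in $\Phi$ is at most
$$2M-e(z_1)-\frac1N\sum_{j\ge2}e(z_j).$$
Count this expression as zero when no cell is visited. The first term then has expectation at most $M/5$, and $e(z_1)$ has expectation $M$. Therefore
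$$\mathbb E[\Delta\Phi]\le-\frac1N\,\mathbb E\sum_{j}e(z_j)\le 0.$$

Call the round *bad* if some cell in the greedy envelope has error above $\epsilon$. Every cell in the envelope is visited with probability at least $p$, so a bad round has $\mathbb E[\Delta\Phi]\le-p\epsilon/N$. The expected number of bad rounds is thus at most $202N^3/(p\epsilon)=O(n^4/\epsilon)$.

If the last round of a trial is not bad, all errors in the envelope, including $e(s_0)\le M$, lie in $[0,\epsilon]$. So do the scores of the greedy actions there. Hence all residuals in the envelope are at most $\epsilon$, and $V$ has converged. This completes (a). ∎

No ties between actions occur in the runs from $h$. The order of successors does matter, since $t$ must be updated after its targets. The next section shows that no other order makes LRTDP polynomial.

## The Worst Case of Labeled RTDP

Fix $B\ge2$ and $0<\epsilon<B$, and consider models with $V^*\le B$. Let $\gamma=1-1/B$, and let $m$ be the least integer with $B\gamma^m\le\epsilon$. Then $m=\Theta(B\log(B/\epsilon))$ when $\epsilon\le B/2$. This is the usual bound on the number of sweeps that value iteration needs.

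### The Upper Bound

**Theorem 3** *On a model with at most $n$ non-goal states, costs at least 1 and $V^*\le B$, LRTDP performs at most $\binom{n+m}{n}$ trials from any admissible heuristic, whatever the outcomes of its simulations.*

The proof applies the nested boxes of asynchronous convergence theory (Bertsekas & Tsitsiklis 1989) recursively, to subsets of the states.

*Proof.* Let $U$ be a set of non-goal states, let $0\le j\le m$, and put $\rho_j=\gamma^{m-j}$. A *$(U,j)$-bracket* for $V$ is a pair of functions with $0\le L\le V\le W\le B$ such that

- $L=V=W$ outside $U$,
- $L\le TL$ and $TW\le W$ on $U$, and
- $L\ge(1-\rho_j)W$.

Initially, $(0,V^*)$ is a $(U,m)$-bracket, with $U$ the set of all non-goal states. We use three facts, all based on $T$ being order-preserving.

(i) For $s\in U$ we have $L(s)\le TL(s)\le TV(s)\le TW(s)\le W(s)$. So updates in $U$ preserve the bracket, and residuals in $U$ are at most $\rho_jB$. For $j=0$ this is at most $\epsilon$.

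(ii) For $U'\subseteq U$, replacing $L$ and $W$ by $V$ outside $U'$ gives a $(U',j)$-bracket. Indeed, this can only raise $L$ and lower $W$, and it changes neither on $U'$.

(iii) Let $j\ge1$. Once every state of $U$ has been updated, and no other state has, $V$ has a $(U,j-1)$-bracket. To obtain it, replace $L$ by $TL$ and $W$ by $TW$ on $U$. By (i), $V$ lies between the new functions. As $L$ has risen and $W$ has fallen, the second condition still holds. For the third, let $s\in U$ and $\rho=\rho_j$. Since $c\ge1\ge TW(s)/B$, every action satisfies
$$Q_L(s,a)\ge(1-\rho)Q_W(s,a)+\rho\,c(a,s)\ge\Big(1-\rho+\frac\rho B\Big)TW(s)=(1-\rho_{j-1})\,TW(s).$$

Call a trial, together with its labeling calls, *active* if one of the states that it updates has residual above $\epsilon$ at some moment during it. A trial with a failed call is active, so all trials but the last are active.

Let $F(u,j)$ be the supremum of the lengths of runs of consecutive active trials that start with a $(U,j)$-bracket, where $|U|\le u$, and update only states of $U$. Clearly $F(0,j)=0$, and $F(u,0)=0$ by (i).

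For $u,j\ge1$, take the longest prefix of such a run that leaves some state of $U$ without an update. By (ii), it has at most $F(u-1,j)$ trials. After one more trial, (iii) applies, so at most $F(u,j-1)$ trials remain. Hence
$$F(u,j)+1\le\big(F(u-1,j)+1\big)+\big(F(u,j-1)+1\big).$$
Pascal's rule gives $F(n,m)+1\le\binom{n+m}{n}$. ∎

### The Lower Bound

**Theorem 4** *Let $n\ge10$ and $m\ge4$, and put $k=\lfloor(n-1)/9\rfloor$ and $\ell=\lfloor(m-1)/3\rfloor$. There is a model with at most $n$ non-goal states, costs at least 1 and $V^*\le B$, and an admissible heuristic that equals $V^*$ in all states but two, on which LRTDP performs at least $\binom{k+\ell}{k}$ trials with probability at least $0.99$. This holds for every order in which CHECKSOLVED enumerates successors and updates the visited states.*

Unlike the model of Theorem 2, this one uses very small transition probabilities.

*Proof.* **States.** Take a directed graph with nodes $x_j,y_j,z_j$ for $1\le j\le k$, and arcs
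$$x_j\to y_j\to z_j\to x_i\qquad(i\ge j).$$
The model has a goal, the state $s_0$, and three states $b_v,f_v,d_v$ for each node $v$. For each arc $v\to w$, both $b_w$ and $f_w$ *read* $b_v$. In addition, $d_v$ reads $b_v$.

Each of these $9k$ states has an action *exit*, which reaches the goal at cost $B$ and wins ties. For each state that it reads, it also has an action of cost 1, which leads to that state with probability $\gamma$ and otherwise to the goal. All these states have $V^*=B$, and all these actions have gap zero. An update therefore sets the error of such a state to $\gamma$ times the largest error among the states that it reads.

Let $\alpha_r=B\gamma^r$. Since $3\ell<m$, we have $\alpha_{3\ell}>\epsilon$. We will see that the errors of these states stay in $\{0,\alpha_0,\dots,\alpha_{3\ell}\}$. Fix $\tau$ with $\alpha_{3\ell}<\tau<\alpha_{3\ell-1}$.

**Rules.** The state $s_0$ has an action *stop*, which reaches the goal at cost $B$, and one action for each of the following rules.

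| Rule | Trigger | Threshold | Listed states |
|---|---|---|---|
| *clean $v$* | $d_v$ | $\epsilon$ | $d_v,\ b_v$ |
| *fire $v$* | $f_v$ | $\tau$ | $f_v,\ d_v$, and $b_w,f_w$ for all arcs $v\to w$ |
| *drop $x_j$* | $f_{x_j}$ | $\epsilon$ | $f_{x_j},\ b_{x_j}$ |

Number the rules $1,\dots,R$. The *clean* rules come first, and then the *fire* rules of the $y$ and $z$ nodes. They are followed by *fire $x_k$*, *drop $x_k$*, *fire $x_{k-1}$*, *drop $x_{k-1}$*, and so on.

Rule $i$, with threshold $\tau_i$, leads to its trigger with probability $\delta^i$, to each other listed state with probability $\delta^{R+1}$, and otherwise to the goal. Its gap is $\delta^i\tau_i$, and $V^*(s_0)=B$. By (2), its cost is at least $B(1-n\delta)$, which is at least 1 for small $\delta$. Its score is
$$\delta^i\big(e(\text{trigger})-\tau_i\big)+O(\delta^{R+1}).$$
The factor in parentheses ranges over a finite set of non-zero numbers. So for small $\delta$, the greedy action is the first rule whose trigger has error above its threshold, or *stop* if there is none.

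Choose $\delta$ so that also $n\delta\binom{n+m}{n}\le0.01$. By Theorem 3, with probability at least $0.99$ every trial goes directly from $s_0$ to the goal. Assume this event. Each trial then updates $s_0$ and calls CHECKSOLVED$(s_0)$. The call finds residual zero at $s_0$, and visits the states listed by the selected rule.

**Tokens.** Node $v$ holds a *token of age $r$* if $e(b_v)=e(f_v)=\alpha_r$. Let $h=V^*$, except that $h(b_{x_1})=h(f_{x_1})=0$. Initially there is one token, of age 0, on $x_1$.

Call a configuration *regular* if the following hold.

- Outside $s_0$, the only non-zero errors are those of the tokens.
- Tokens have age at most $3\ell$, congruent modulo 3 to 0, 1 or 2 on $x$, $y$ or $z$ nodes respectively.
- Either all tokens are on $x$ nodes, or one is on $y_j$ or $z_j$ and the others are on nodes $x_i$ with $i<j$.

In a regular configuration with a token, the selected rule concerns the token on a $y$ or $z$ node if there is one, and otherwise the token on the $x_j$ with the largest $j$. Let $v$ be its node and $r$ its age. By regularity, no predecessor or successor of $v$ holds a token, and neither does any other predecessor of a successor of $v$. Since the arcs go cyclically through the three types of node, no successor of $v$ is a predecessor of $v$ or of another successor.

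If $r=3\ell$, the selected rule is *drop $v$*. Both listed states have residual $\alpha_r>\epsilon$, and both get error zero. The token disappears.

If $r<3\ell$, the selected rule is *fire $v$*. The residual of $f_v$ is $\alpha_r$, and that of every other listed state is $\alpha_{r+1}$. The search therefore stops at the listed states, and does not visit $b_v$. No listed state reads another. So, in any order, the updates give $f_v$ error zero and give the other listed states error $\alpha_{r+1}$.

The next rule selected is *clean $v$*. Here $b_v$ has residual $\alpha_r$, while $d_v$ has residual zero and its greedy action leads only to $b_v$ and the goal. The call fails and sets $e(b_v)=0$.

If $d_v$ is updated after $b_v$, its error also becomes zero. Otherwise *clean $v$* is selected once more. This time $d_v$ has residual $\alpha_{r+1}$, and $b_v$ has residual zero with greedy action *exit*. That call fails too, and leaves both errors at zero.

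Thus the token on $v$ has been replaced by tokens of age $r+1$ on all the successors of $v$. In both cases the configuration is regular again, and no state has been labeled.

**Counting.** LRTDP continues while a token remains, and each token is fired or dropped in a trial of its own. Tokens correspond to the walks of length at most $3\ell$ from $x_1$. The walks of length $3t$ correspond to the non-decreasing sequences of length $t$ in $\{1,\dots,k\}$. The number of trials is therefore at least
$$\sum_{t=0}^{\ell}\binom{k+t-1}{t}=\binom{k+\ell}{k}.\qquad∎$$

**Corollary 1** *For $n\ge10$ and $m\ge4$, the worst-case expected number of LRTDP trials, over the models of Theorem 3 and all admissible heuristics, is $\binom{n+m}{n}^{\Theta(1)}$, with absolute constants.*

*Proof.* Let $C=\binom{k+\ell}{k}$, so that $C\ge k+\ell\ge2$. Since $n\le18k$ and $m\le18\ell$, the entropy bounds for binomial coefficients give
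$$\binom{n+m}{n}\le\left(\frac{(k+\ell)^{k+\ell}}{k^k\ell^\ell}\right)^{18}\le\big((k+\ell+1)\,C\big)^{18}\le C^{54}.$$
Now apply Theorems 3 and 4. ∎

For fixed $\epsilon$, the worst case is thus $2^{\Theta(n\log\log n)}$ when $B=n$, and $n^{\Theta(n)}$ when $B=n^2$. With a monotonic heuristic it is $O(nB/\epsilon)$.

## Restoring the Bound

The remedy is to keep values from falling, as the pathmax rule does in deterministic search (Mérő 1984). Make three changes to LRTDP.

1. Every update sets $V(s):=\max\{V(s),TV(s)\}$.
2. CHECKSOLVED tests whether $TV(s)-V(s)>\epsilon$, without the absolute value.
3. When a state is labeled, its greedy action is stored. The stored actions form the returned policy $\pi$.

With a monotonic heuristic, the first two changes have no effect. Neither the idea nor the following argument is new in substance, as the argument is the one behind (1).

**Theorem 5** *For costs at least 1, any admissible $h$ and $0<\epsilon<1$, the modified algorithm ends in at most $1+\epsilon^{-1}\sum_s(V^*(s)-h(s))$ trials, each of finite expected length. The expected cost of $\pi$ from $s_0$ is at most $V^*(s_0)/(1-\epsilon)$.*

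*Proof.* Values never fall and never exceed $V^*$. A failed call finds a state with $TV(s)-V(s)>\epsilon$. The earlier updates of that call can only raise $TV(s)$, so the call raises $V(s)$ by more than $\epsilon$. This bounds the number of trials.

Within a trial, let $X\ge0$ be the value of the current state, and let $\Delta$ be the rise caused by its update. The expected value of the next state is at most $X+2\Delta-1$, where the second $\Delta$ allows for a self-loop. The rises have a bounded sum, so the expected length of the trial is finite.

Solved states are never updated, and their successors under $\pi$ are solved. So at the end, every solved non-goal state satisfies $Q_V(s,\pi(s))\le V(s)+\epsilon$. Since costs are at least 1,
$$(1-\epsilon)\,c(\pi(s),s)+\sum_{s'}P_{\pi(s)}(s'|s)V(s')\le V(s).$$
Iterating this inequality, and using $0\le V\le V^*$, bounds the cost of $\pi$. ∎

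## Summary

Monotonicity is essential to the benefits of labeling. Without it, the updates made by CHECKSOLVED can copy heuristic errors, and one wrong value can make LRTDP exponentially slower than RTDP, both in convergence and in finding a good policy. Over all admissible heuristics, the worst case is $\binom{n+m}{n}$ trials up to a constant power, and reordering the updates does not help. Non-decreasing updates with a one-sided residual test restore the original bound at negligible cost.

Our examples are constructed for the purpose. We have run no experiments, and do not claim that standard heuristics produce this behavior on existing benchmarks. The exact exponent in Corollary 1 also remains open.
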